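\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,linkcolor=black,citecolor=purple]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mR}{\mathbb R}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\1}{\mathbf 1}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cp}{Cap}
\newcommand{\step}[2]{\medskip\noindent\underline{#1) \textbf{\emph{#2:}}}\ }

\begin{document}

\title{\emph{Matching} based capacity analysis of 1-hidden layer \emph{sign} perceptron networks with arbitrary receptive fields}
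\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\medskip

We find the leading term of the memory capacity of a wide 1-hidden layer \emph{sign} perceptron network for every wiring of its first layer. Let hidden neuron $j\in\{1,\dots,d\}$ read a prescribed set $\cS_j$ of inputs, and let $w=\sum_j|\cS_j|\geq d^3$ be the number of weights. The network can store
\[
\max_{M}\sum_{\{i,j\}\in M}|\cS_i\cap\cS_j|\,\log_2\frac{w}{|\cS_i\cap\cS_j|}\;+\;O\big(w(\log\log d)^2\big)
\]
randomly labelled Gaussian patterns, where $M$ ranges over the \emph{matchings} of the hidden neurons. The logarithmic gain per weight that the classical counting bound allows is therefore realized only by pairs of neurons, and only on the inputs that they share. The lower bound is attained by committee machines, and the upper bound permits arbitrary thresholds and output weights. For equal fan-ins and trainable thresholds and output weights, we also determine the capacity up to an absolute constant factor for all wirings, including those for which the leading term vanishes. Treelike, fully connected, locally connected and randomly diluted networks are special cases. For example, keeping a random fraction $p$ of the connections keeps only a fraction $p^2$ of the capacity.

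\medskip\noindent{\bf Index Terms: Multi-layer neural networks; Capacity; Receptive fields; Matchings.}

\section{Introduction}

A single perceptron stores two random labels per weight. For networks with a hidden layer, the search for equally precise statements has concentrated on two wirings. In the \emph{treelike committee machine} (TCM) the hidden neurons read disjoint sets of inputs. In the \emph{fully connected committee machine} (FCM) each of them reads all inputs.

Using lifted Random Duality Theory (RDT), Stojnic \cite{Sto23b} obtained improved TCM upper bounds, reported to grow logarithmically with the width. That paper also points out that the two machines are hard to relate, beyond the rule of thumb that capacity follows the number of weights. The underlying question is which feature of the wiring makes a network store more per weight than its neurons do separately. We answer it by treating all wirings at once.

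\subsection{Sparse networks basics (model, formalism, prior work)}

An \emph{architecture} is a list of nonempty \emph{receptive fields} $\cS_1,\dots,\cS_d\subseteq\{1,\dots,n\}$. We write $\mR^{P}$ for the vectors of $\mR^n$ supported on $P$, and set
\[
s_j=|\cS_j|,\qquad w=\sum_{j=1}^d s_j,\qquad s_e=|\cS_i\cap\cS_j|\quad\text{for a pair } e=\{i,j\}.
\]
\begin{tcolorbox}[title={The class $\cF$ of networks with architecture $(\cS_1,\dots,\cS_d)$:}]
\begin{equation}\label{eq:model}
f(x)=\sign\Big(\sum_{j=1}^d a_j\sign(W_j\cdot x-b_j)-a_0\Big),\qquad W_j\in\mR^{\cS_j},\quad a_0,a_j,b_j\in\mR .
\end{equation}
\end{tcolorbox}
\noindent Here $\sign(0)=1$. The \emph{committee machines} form the subclass $\cF_{cm}$ with $a_0=b_j=0$ and $a_j\in\{0,1\}$, so each neuron either casts one vote or is disconnected. The end of Section \ref{sec:lower} explains when disconnection can be avoided.

\medskip\noindent\textbf{Memory capacity:} A class \emph{memorizes} the data $(x_\mu,y_\mu)_{\mu\le m}$ if one of its members satisfies $f(x_\mu)=y_\mu$ for all $\mu$. Its capacity $\Cp(\cdot)$ is the largest $m$ for which this has probability at least $1/2$.

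\medskip\noindent\textbf{Structural (network architecture) assumptions:} Throughout, $d\ge d_0$ for a large absolute constant $d_0$, and $w\ge d^3$. The receptive fields are otherwise arbitrary. This includes the customary regime in which $n\to\infty$ first and $d\to\infty$ afterwards.

\medskip\noindent\textbf{Technical (data related) assumptions:} The $x_\mu$ are independent standard normal vectors in $\mR^n$, and the $y_\mu$ are independent uniform signs. \emph{With high probability} (w.h.p.) means with probability tending to one as $w\to\infty$, uniformly over the architectures above. The letters $C,c$ denote positive absolute constants that may change from line to line. Logarithms are natural unless a base is shown, and $L\triangleq\log d$.

\medskip\noindent\textbf{Relevant prior work:} The single perceptron goes back to Cover \cite{Cover65}. For networks, three lines of work are closest to ours.

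\underline{\emph{Counting and explicit constructions:}} Multiplying the dichotomy counts of the hidden neurons gives the bound $(1+o(1))\,w\log_2 d$ of Mitchison and Durbin \cite{MD89}; see also \cite{BH89}. This bound does not see how the fields overlap. Baum \cite{Baum88} stored order $w$ patterns in a fully connected network by letting two neurons cut out a thin slab, and Vershynin \cite{Ver20} obtained nearly linear lower bounds for deeper networks. Sakurai \cite{Sak93} reached order $w\log d$ for fully connected networks on specially chosen points, which gives no lower bound for random ones.

\underline{\emph{Bounds for Gaussian data:}} The plain and partially lifted RDT analyses \cite{Sto23a,Sto23b} bound the TCM capacity at each odd width. Per weight, their large $d$ growth is $\sqrt d$ and $\log d$, respectively. Montanari and Zhou \cite{MZ22} bound the interpolation threshold of two-layer networks under a margin requirement.

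\underline{\emph{Replica theory (statistical physics):}} After the early studies \cite{BHS92,EKTVZ92}, a capacity per weight of order $\sqrt{\log d}$ was predicted for the TCM \cite{MonZec95} and for the FCM \cite{Urb97,XKO97}. Treelike machines with other activations are treated in \cite{BMZ19,ZP21,AMZ24}. We know of no earlier capacity formula, proved or predicted, for general receptive fields.

\medskip\noindent\textbf{Our contributions:} A \emph{matching} is a set of disjoint pairs of hidden neurons. Define
\begin{equation}\label{eq:psi}
\Psi\triangleq\max_{M\text{ matching}}\ \sum_{e\in M}s_e\log_2\frac{w}{s_e},
\end{equation}
where pairs with $s_e=0$ contribute zero. This is a maximum weight matching problem, so $\Psi$ can be computed in polynomial time \cite{Edm65}. A matching has at most $d/2$ pairs and $\sum_{e\in M}s_e\le w/2$. Concavity therefore gives
\begin{equation}\label{eq:psimax}
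\Psi\le \tfrac12\,w\log_2 d .
\end{equation}

\underline{\emph{A summary of the main results:}} \emph{\textbf{(i)}} Committee machines store $\Psi-O(w\log\log d)$ patterns (Theorem \ref{thm:lower}). \emph{\textbf{(ii)}} Every network in $\cF$ can be described, to accuracy $\epsilon$ under the Gaussian measure, with $\Psi+O(w\log(\epsilon^{-1}\log d))$ bits (Theorem \ref{thm:entropy}). \emph{\textbf{(iii)}} Consequently both $\cF_{cm}$ and $\cF$ have capacity $\Psi+O(w(\log\log d)^2)$ (Theorems \ref{thm:upper} and \ref{thm:main}). \emph{\textbf{(iv)}} For equal fan-ins, $\Cp(\cF)$ is of order $\Psi+w\log\log d$ for every wiring (Theorem \ref{thm:main}).

Table \ref{tab:1} evaluates the formula for several architectures. Its first two rows show that the $\sqrt{\log d}$ prediction is too high for the TCM and too low for the FCM. The remaining rows show that the number of weights and the width do not determine the capacity. For instance, placing a second neuron on each branch of a tree already gives the fully connected rate per weight, and a third neuron adds nothing to the leading term.

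\begin{table}[h]
\caption{Capacity per weight as $n\to\infty$ and then $d\to\infty$. The counting bound of \cite{MD89} is $(1+o(1))\log_2 d$ in every row.}
\label{tab:1}
\centering\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline\hline
\textbf{Architecture} & \textbf{Capacity per weight}\\
\hline
Disjoint fields (TCM) & $O(\log\log d)$\\
Identical fields (FCM) & $(\frac12+o(1))\log_2 d$\\
$k$ neurons on each of $d/k$ disjoint fields of equal size & $(\frac{\lfloor k/2\rfloor}{k}+o(1))\log_2 d$\\
Sliding windows, stride a fraction $\sigma\le1$ of the length & $(\frac{1-\sigma}{2}+o(1))\log_2 d$\\
Each connection present independently with probability $p$ & $(\frac p2+o(1))\log_2 d$\\
\hline\hline
\end{tabular}
\end{table}

\section{Achievability analysis}\label{sec:lower}

Two nearly opposite neurons cancel outside a thin wedge. We show that a sum of such wedges can reproduce almost all the labels, and then repair the remaining ones with Baum's device.

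Two classical tools are needed. For a real random variable $X$, let $Q(X,r)=\sup_t\mP(t\le X\le t+r)$. The Kolmogorov--Rogozin inequality \cite{Rog61} states that, for independent $X_j$ and $0<r_j\le r$,
\begin{equation}\label{eq:KR}
Q\Big(\sum_jX_j,r\Big)\le Cr\Big(\sum_j r_j^2\big(1-Q(X_j,r_j)\big)\Big)^{-1/2}.
\end{equation}
The second tool is \cite[Lemma 2.2]{CT05} combined with the restricted isometry property of Gaussian matrices \cite{BDDW08}.

\begin{lemma}[\cite{CT05,BDDW08}; sparse interpolation]\label{lem:CT}
Let $1\le k\le m/3$ and $|P|\ge Ck\log(em/k)$. With probability at least $1-2e^{-c|P|}$, for every set $T$ of at most $k$ patterns and every $t\in\mR^T$ there is $\Delta\in\mR^P$ such that $\Delta\cdot x_\mu=t_\mu$ for $\mu\in T$ and $|\Delta\cdot x_\mu|\le\|t\|_2/(2\sqrt k)$ for $\mu\notin T$.
\end{lemma}

Let $\sgn$ be the sign function with $\sgn(0)=0$. The next inequality is what makes a plain second moment computation sharp.

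\begin{lemma}[Poisson correlation bound]\label{lem:poisson}
Let $0\le r_+,r_-\le r\le1$. Let $(N_+,N_+')$ and $(N_-,N_-')$ be independent pairs, where $(N_\pm,N'_\pm)$ is obtained by adding a common Poisson variable of mean $r_\pm V/2$ to two Poisson variables of mean $(1-r_\pm)V/2$, all independent. If $V$ exceeds an absolute constant, then
\[
\mE\,\sgn(N_+-N_-)\sgn(N'_+-N'_-)\le 2^r-1 .
\]
\end{lemma}
\begin{proof}
The orthonormal Charlier polynomials $\psi_k$ of the Poisson law with mean $V/2$ satisfy $\mE\psi_k(N_\pm)\psi_l(N'_\pm)=r_\pm^k\1_{k=l}$ \cite{Cam34}. The left side is therefore a power series in $(r_+,r_-)$ with nonnegative coefficients. It is at most its value at $r_+=r_-=r$, which has the form $\sum_{k\ge1}c_kr^k$ with $c_k\ge0$ and $\sum c_k\le1$. The constant term vanishes by symmetry.

By the central limit theorem, this series tends to $\frac2\pi\arcsin r$ on $[0,1)$ as $V\to\infty$. The continuity theorem for generating functions gives $c_1+c_2\to2/\pi<\log2$. For large $V$ the series is thus at most $r\log2+(1-\log2)r^3$.

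Finally, $2^r-1-r\log 2=\sum_{k\ge2}\frac{(\log2)^k}{k!}r^k$. These coefficients have total mass $1-\log2$ and mean index $\log2/(1-\log2)<3$. By Jensen's inequality the sum is at least $(1-\log2)r^3$.
\end{proof}

For the rest of this section set
\[
V=\lceil L^6\rceil,\qquad \delta=L^{-18}.
\]
Consider at most $d$ \emph{detectors} $e\in E$. Each has a block of inputs $P_e$ with $|P_e|>3d$, a function $\phi_e:\mR^3\to\{-1,0,1\}$, and a resolution $\theta_e\in(0,1/2)$. The blocks may overlap arbitrarily.

Choose $u_e,v_e\in\mR^{P_e}$ greedily so that all $2|E|$ vectors are orthonormal. A \emph{code} $z=(z_e)$ is drawn sequentially and independently of the data: $z_e$ is uniform among the unit vectors of $\mR^{P_e}$ orthogonal to all the $u$'s and $v$'s and to the earlier $z$'s. Put
\[
X_e^z(x)=\phi_e(u_e\cdot x,\,v_e\cdot x,\,z_e\cdot x),\qquad S^z=\sum_{e\in E}X_e^z .
\]
For fixed $z$ and Gaussian $x$ the $X_e^z$ are independent. Their laws do not depend on $z$, and we write $p_e^\pm=\mP(X^z_e=\pm1)$ and $p_e=p_e^++p_e^-$. We impose three conditions.
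\begin{itemize}
\item[(D1)] $p_e\le1/2$ and $\sum_ep_e^+=\sum_ep_e^-=V/2$.
\item[(D2)] The product $\phi_e(g_1,g_2,\xi)\phi_e(g_1,g_2,\xi')$ is never negative. Its mean is at most $\delta^2p_e/V$ whenever the four variables are standard and jointly normal, $g_1$, $g_2$ and $(\xi,\xi')$ are independent, and $\mE(\xi-\xi')^2\ge\theta_e^2$.
\item[(D3)] $m\ge w$, and $\frac{2m}{V}\max(p_e^+,p_e^-)\le(|P_e|-3d)\log_2\frac1{2\theta_e}$ for every $e$.
\end{itemize}

\begin{lemma}[Memorizing almost all labels]\label{lem:second}
Assume (D1)--(D3). Let $\cT$ be an event that depends on the inputs $(x_\mu)$ and the code, and that holds w.h.p. Then w.h.p.\ over the data there is a code $z$ for which $\cT$ holds and
\[
\#\{\mu:S^z(x_\mu)=0\}\le Cm/L^3,\qquad \#\{\mu:y_\mu S^z(x_\mu)<0\}\le Cm/L^9 .
\]
\end{lemma}
\begin{proof}
\underline{\textbf{\emph{(i)} Two fixed codes.}} Fix codes $z,z'$, and write $X_e,X_e',S,S'$ for their values at a Gaussian $x$. Let
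\[
J=\{e:\|z_e-z'_e\|_2<\theta_e\},\qquad r(J)=\frac2V\sum_{e\in J}\max(p_e^+,p_e^-),\qquad r=\min(1,r(J)).
\]
Condition on all the $z_e\cdot x$ and $z_e'\cdot x$. The variables $u_e\cdot x$ and $v_e\cdot x$ remain iid, so the pairs $(X_e,X_e')$ become independent. Let $\alpha_e^\pm$, $\alpha_e'^\pm$ and $\beta_e^\pm$ be the conditional probabilities of $X_e=\pm1$, of $X_e'=\pm1$, and of $X_e=X_e'=\pm1$.

Applying (D2) with independent $\xi,\xi'$ gives $\sum_e\mE(\alpha_e^++\alpha_e^-)^2\le\delta^2$. The $\alpha_e^\pm$ are functions of $z_e\cdot x$, hence independent across $e$. Therefore, for every $E'\subseteq E$,
\begin{equation}\label{eq:alpha}
\mE\Big|\sum_{e\in E'}(\alpha_e^\pm-p_e^\pm)\Big|\le\delta ,
\end{equation}
and the same bounds hold for $\alpha'$. Moreover $\beta_e^\pm\le\alpha_e^\pm$, and (D2) gives $\sum_{e\notin J}\mE\beta_e^\pm\le\delta^2$. Since $\sum_{e\in J}p_e^\pm\le rV/2$,
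\begin{equation}\label{eq:beta}
\mE\Big(\sum_e\beta_e^\pm-\frac{rV}2\Big)_+\le2\delta .
\end{equation}

The pairs take six nonzero values, namely $\pm(1,1)$, $\pm(1,0)$ and $\pm(0,1)$. By Le Cam's coupling \cite{LeCam60}, the six counts are conditionally within total variation $\sum_e(\alpha_e^++\alpha_e^-+\alpha_e'^++\alpha_e'^-)^2$ of independent Poisson variables with the same means. This error has expectation at most $4\delta^2$.

Define $r_\pm$ by $r_\pm V/2=\min(\sum_e\beta_e^\pm,\,rV/2)$. By (\ref{eq:alpha}) and (\ref{eq:beta}), the six means differ from those in Lemma \ref{lem:poisson} by $O(\delta)$ in expectation. Changing a Poisson mean by $t$ changes the law by at most $t$ in total variation. Hence
\begin{equation}\label{eq:corr}
\mE\,\sgn(S)\sgn(S')\le2^{r(J)}-1+C\delta .
\end{equation}

\underline{\textbf{\emph{(ii)} Two random codes.}} Let $y^z$ be the vector of signs of the $S^z(x_\mu)$, with zeros replaced by independent fair signs. Take $z,z'$ independent. Given $z'$ and the earlier part of $z$, the vector $z_e$ is uniform on a sphere of dimension at least $|P_e|-3d$. The event $e\in J$ confines it to a cap of chordal radius $2\theta_e$, and so has conditional probability at most $(2\theta_e)^{|P_e|-3d}$. By (D3), $\mP(J=J_0)\le2^{-mr(J_0)}$ for each $J_0\subseteq E$. With (\ref{eq:corr}) we get
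\[
\mP(y^z=y^{z'})\le\sum_{J_0\subseteq E}2^{-mr(J_0)}\Big(\frac{2^{r(J_0)}+C\delta}{2}\Big)^m\le2^{d-m}e^{C\delta m}.
\]

\underline{\textbf{\emph{(iii)} Random labels.}} By (\ref{eq:KR}), $\mP(S^z(x)=0)\le C/\sqrt V$. Chebyshev's inequality shows that the first bound of the lemma holds w.h.p.\ for a random code, so we add it to $\cT$.

Note that $\delta m\ge\sqrt w\ge d$. By Markov's inequality, w.h.p.\ over the inputs the conditional probability of $\cT$ is at least $1/2$, and that of $y^z=y^{z'}$ is at most $2^{-m}e^{C\delta m}$. Fix such inputs, and let $\mathcal Y$ be the set of possible values of $y^z$ over the codes satisfying $\cT$. The Cauchy--Schwarz inequality gives $|\mathcal Y|\ge2^{m-2}e^{-C\delta m}$.

By concentration on the discrete cube, a uniform $y$ is at Hamming distance at least $t$ from $\mathcal Y$ with probability at most $2^m|\mathcal Y|^{-1}e^{-t^2/(2m)}$. Taking $t$ to be a large multiple of $\sqrt\delta\, m=m/L^9$ completes the proof.
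\end{proof}

\begin{theorem}[Memory capacity lower bounds]\label{thm:lower}
\emph{\textbf{(i)}} For every architecture, $\cF_{cm}$ memorizes the data w.h.p.\ if
\[
m\le\Psi-Cw\log\log d .
\]
\emph{\textbf{(ii)}} If all fan-ins $s_j$ are equal, then $\cF$ memorizes the data w.h.p.\ if $m\le cw\log\log d$.
\end{theorem}
\begin{proof}
\underline{\textbf{\emph{(i)} Committee machines.}} We may assume $\Psi\ge Cw\log L$ with $C$ large. Take an optimal matching and keep only its pairs with
\[
5w/d^2\le s_e\le w/L^{51}.
\]
The discarded pairs contribute $O(w\log L)$ to $\Psi$. For the kept ones, $\log_2(w/s_e)\le3L$, so their total overlap exceeds $2w/L$. Set aside a \emph{reserve} of kept pairs with total overlap between $w/L$ and $2w/L$. This loses a further $O(w)$.

The remaining pairs form $E$, with $P_e=\cS_i\cap\cS_j$ for $e=\{i,j\}$. Put
\[
\theta_e=L^{50}\frac{s_e}w,\qquad \ell_e=(s_e-3d)\log_2\frac1{2\theta_e},\qquad \Psi'=\sum_{e\in E}\ell_e=\Psi-O(w\log L).
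\]
By monotonicity in $m$ it suffices to treat $m=\lfloor\Psi'\rfloor$. Then $w\le m\le wL$, by (\ref{eq:psimax}).

\emph{The wedges.} Give the two neurons of $e$ the weights $\kappa_eu_e\pm(v_e+z_e)$. Almost surely their outputs add up to $2X_e^z$, where
\[
\phi_e(g_1,g_2,\xi)=\sgn(g_1)\,\1\{|g_2+\xi|<\kappa_e|g_1|\}.
\]
Here $p_e^+=p_e^-$ and $p_e=\frac2\pi\arctan(\kappa_e/\sqrt2)$. Choose $\kappa_e$ so that $p_e=V\ell_e/\Psi'$. Then $p_e\le3VLs_e/w$ is small, $\kappa_e\le3p_e$, and (D1) and (D3) hold.

The product in (D2) is nonzero only if $|g_2+\xi|<\kappa_e|g_1|$ and $|\xi-\xi'|<2\kappa_e|g_1|$. This has probability at most
\[
2\kappa_e^2/\theta_e\le54VL^{-49}p_e\le\delta^2p_e/V,
\]
so (D2) holds as well.

\emph{Making the sum bounded.} Call a pattern \emph{crowded} if $\sum_e|X_e^z|>3V$. Call it \emph{marginal} if one of the above neurons has a preactivation of modulus at most $d^{-10}$. For a fixed code, these events have probabilities at most $e^{-V}$ (by Chernoff's bound) and $d^{-9}$.

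Let $T$ be the set of crowded or marginal patterns, and let $k=\lfloor w/d^3\rfloor$. Let $\cT$ be the event that no preactivation and no $(v_e+z_e)\cdot x_\mu$ vanishes, and that
\[
|T|\le k,\qquad \sum_{\mu\text{ crowded}}\ \sum_e(u_e\cdot x_\mu)^2\le kd^{-20}.
\]
Given $z$, both left sides are sums of $m$ iid terms. The first has mean and variance at most $2md^{-9}$. The second has mean and variance at most $Cmd^2e^{-V/2}$. By Chebyshev's inequality, $\cT$ fails with probability $O(1/w)$. Take the code provided by Lemma \ref{lem:second}.

Since $s_e\ge 5w/d^2\ge5dk$, Lemma \ref{lem:CT} holds w.h.p.\ for all the blocks simultaneously. Use it to change each $u_e$ so that $u_e\cdot x_\mu$ becomes zero on crowded patterns and is unchanged on the rest of $T$. Outside $T$ it changes by at most $d^{-10}/2$, so no neuron changes its output there. The new half-sum $\hat S$ of the outputs vanishes on crowded patterns and equals $S^z$ on all others. In particular $|\hat S|\le3V$ on the data.

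\emph{The repair.} Let $e$ be a reserve pair with common block $P_e$, and let $B$ be any set of at most $s_e-1$ patterns. By general position there are $u,v\in\mR^{P_e}$ such that $u\cdot x_\mu=y_\mu$ on $B$, and $v\cdot x_\mu=0$ exactly when $\mu\in B$. For small $\kappa>0$, the neurons $\kappa u\pm v$ add $y_\mu$ to the half-sum on $B$ and add zero on the other patterns. This is the zero-threshold form of Baum's slab \cite{Baum88}.

We perform one round of such additions on all patterns with $y_\mu\hat S(x_\mu)\le0$, and $3V$ further rounds on those with $y_\mu\hat S(x_\mu)<0$. Each round uses fresh pairs, and all but its last pair serve $s_e-1\ge s_e/2$ patterns. The total overlap consumed is at most
\[
C\big(m/L^3+k+Vm/L^9\big)+(3V+1)\,w/L^{51}=O(w/L^2),
\]
so the reserve suffices. Disconnect all unused neurons. On every pattern the vote now has the correct sign and modulus at least $2$.

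\underline{\textbf{\emph{(ii)} Equal fan-ins.}} Let $s=w/d\ge d^2$. As detectors use $2\lfloor d/4\rfloor$ single neurons, each on its own receptive field, with
\[
\phi_e=\pm\1\{g_2+\xi\ge\sqrt2\,b\}
\]
and each sign used equally often. Let $\Phi$ be the standard normal distribution function. Choose $b$ so that $p_e=\Phi(-b)=V/|E|$. Then (D1) holds and $b^2\ge L$.

Take $\theta_e=\theta=L^{-1/4}$. If both factors in (D2) are nonzero, then $(2g_2+\xi+\xi')/\sqrt8\ge b$. The left side has variance at most $1-\theta^2/8$. Since $e^{t^2/2}\Phi(-t)$ is decreasing, this event has probability at most $p_ee^{-b^2\theta^2/16}\le\delta^2p_e/V$. Thus (D2) holds, and (D3) holds for $m=\lfloor cw\log L\rfloor$.

Lemma \ref{lem:second} leaves at most $Cm/L^3$ patterns with $y_\mu S^z(x_\mu)\le0$. Apply Lemma \ref{lem:CT} with $k=\lfloor s/L^2\rfloor$ and $t\equiv1$. With threshold $3/4$, any unused neuron can then fire on a prescribed set of at most $k$ patterns and on no other. At least $d/2$ neurons are unused, and $(d/2-2)k>Cm/L^3$. We can therefore split the bad patterns into sets of equal label, assign one neuron to each set, and give that neuron an output weight of the right sign that overrides $S^z$. Additive constants are absorbed into $a_0$.
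\end{proof}

An unused pair with intersecting fields can also be silenced by giving its neurons opposite weights, and one further voter cannot overturn a vote of modulus $2$. Hence part (i) needs no disconnection if the neurons missed by the matching can, with at most one exception, be grouped into pairs with intersecting fields. This covers the FCM, overlapping windows and random dilution.

\section{Converse analysis}\label{sec:upper}

We now show that pairing is the only source of a logarithmic gain. The difficulty is that large groups of linearly related neurons can also cancel one another. We deal with this by transmitting the weights over a Gaussian channel, where such relations make the transmission cheap.

\begin{tcolorbox}[title={Outline of the converse:}]
\begin{tabular}{ll}
1) \emph{Choosing a precision for each neuron} & 2) \emph{Bounding the information by a matching}\\
3) \emph{Predicting the output from the noisy weights} & 4) \emph{Passing from prediction to capacity}
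\end{tabular}
\end{tcolorbox}

\noindent The use of Gaussian observations to tame a covariance at small information cost is due to Eldan \cite{Eld20}; see also \cite{EAM22}. The numbers $\lambda_j\Gamma_{jj}$ below are ridge leverage scores \cite{AM15}.

\step{1}{Choosing a precision for each neuron} Fix $K\ge8L$ and a positive definite $d\times d$ matrix $\Sigma$ with $\Sigma_{jj}\ge1$. For a vector of \emph{precisions} $\lambda\in[1,\infty)^d$, set
\[
\Lambda=\diag(\lambda),\qquad\Gamma(\lambda)=(\Sigma^{-1}+\Lambda)^{-1}\preceq\Lambda^{-1}.
\]
Let $q_j=\max(s_j/w,\,1/d)$, so that $\sum_jq_j\le2$. Call neuron $j$ \emph{resolved} if $\lambda_j\ge(K/q_j)^2$.

To \emph{whiten} $\lambda$ means the following: as long as some unresolved $j$ has $\lambda_j\Gamma_{jj}(\lambda)<1/K$, double $\lambda_j$. Each coordinate is doubled at most $1+2\log_2(Kd)$ times. At the end, the submatrices indexed by the unresolved neurons satisfy $\Gamma\preceq\Lambda^{-1}\preceq K\diag(\Gamma)$. The corresponding correlation matrix therefore has operator norm at most $K$.

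Starting from $\lambda=(1,\dots,1)$, we run four stages.
\begin{itemize}
\item[(S1)] Whiten, and call the result $\lambda^{(1)}$. Let $U_1$ be the unresolved set, $\sigma_j^2=\Gamma_{jj}(\lambda^{(1)})\le 1$, and $R^{(1)}$ the correlation matrix of $\Gamma(\lambda^{(1)})$ on $U_1$. On $U_1$ define
\[
D(i,j)=\sqrt{2-2|R^{(1)}_{ij}|},\qquad\rho_j=\min_{i\ne j}D(i,j),\qquad\tau_j=\max(\rho_j,q_j),
\]
with $\rho_j=1$ if $U_1=\{j\}$. The function $D$ is a metric, namely the distance between unit vectors up to sign.
\item[(S2)] Go through $U_1$ in order of increasing $\tau_j$, and add $(\sigma_j\tau_j)^{-2}$ to $\lambda_j$.
\item[(S3)] Multiply $\lambda$ by $K^{24}$, whiten, and call the result $\lambda^{(2)}$. Let $U\subseteq U_1$ be the unresolved set, $\theta_j^2=\Gamma_{jj}(\lambda^{(2)})$, and $R$ the correlation matrix of $\Gamma(\lambda^{(2)})$ on $U$.
\item[(S4)] Set $\lambda^{(3)}=K^{14}\lambda^{(2)}$.
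\end{itemize}
A neuron with $\tau_j=q_j$ is resolved after (S3). Consequently
\begin{equation}\label{eq:schedule}
R^{(1)}\preceq KI,\qquad R\preceq KI,\qquad \big(K\lambda_j^{(2)}\big)^{-1/2}\le\theta_j\le K^{-12}\sigma_j\rho_j\quad(j\in U).
\end{equation}
Also $\sigma_j^{-2}\le K^3d^2$ on $U_1$ and $\tau_j\ge1/d$, which gives $\max_j\lambda_j^{(3)}\le2K^{41}d^4$.

\step{2}{Bounding the information by a matching} Let $W$ be a random $d\times n$ matrix that takes finitely many values, has unit rows $W_j\in\mR^{\cS_j}$, and satisfies $WW^T\preceq\Sigma$. Observe
\[
Y_j(t)=tW_j+s_j^{-1/2}B_j(t),\qquad0\le t\le\lambda_j,
\]
where the $B_j$ are standard Brownian motions in $\mR^{\cS_j}$, independent of each other and of $W$. Let $\mathcal I(\lambda)$ be the mutual information, in nats, between $W$ and these observations.

\begin{lemma}[Information cost]\label{lem:cost}
$\mathcal I(K\lambda^{(3)})\le\Psi\log2+Cw\log K$.
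\end{lemma}
\begin{proof}
Suppose that $\cS_j$ is split into blocks $P$, and that the observations so far estimate $W_j$ on $P$ with total mean square error $\varepsilon_P$. The Gaussian law maximizes entropy at a given second moment. Hence adding $t$ to $\lambda_j$ increases $\mathcal I$ by at most
\begin{equation}\label{eq:cost}
\sum_P\frac{|P|}2\log\Big(1+\frac{ts_j\varepsilon_P}{|P|}\Big),
\end{equation}
and each summand is at most $ts_j\varepsilon_P/2$.

Let $Y$ be the matrix with rows $Y_j(\lambda_j)$, and let $\bar W=\Gamma Y$. The noise $N=Y-\Lambda W$ satisfies $\mE NN^T=\Lambda$, and $W-\bar W=\Gamma\Sigma^{-1}W-\Gamma N$. Therefore
\begin{equation}\label{eq:linear}
\mE(W-\bar W)(W-\bar W)^T\preceq\Gamma\Sigma^{-1}\Gamma+\Gamma\Lambda\Gamma=\Gamma .
\end{equation}

By (\ref{eq:cost}) and (\ref{eq:linear}), reaching $\lambda=(1,\dots,1)$ costs at most $w/2$. Multiplying all precisions by a factor $H$ costs at most $\frac w2\log H$. Doubling $\lambda_j$ during whitening costs at most $s_j/(2K)$, so a whole whitening costs $O(w)$. Everything except (S2) thus costs $O(w\log K)$.

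For (S2), take $\bar W$ at $\lambda^{(1)}$ and put $\Delta_j=(W_j-\bar W_j)/\sigma_j$. By (\ref{eq:linear}),
\[
\mE\|\Delta_j\|_2^2\le1,\qquad\mE\big\|\Delta_j-\sign(R^{(1)}_{ij})\Delta_i\big\|_2^2\le D(i,j)^2 .
\]
The cost of neuron $j$ is given by (\ref{eq:cost}) with $t=\tau_j^{-2}$ and with $\varepsilon_P$ the error in estimating $\Delta_j$. Once $j$ has been processed, $\Delta_j$ is known with mean square error at most $\tau_j^2$. If $U_1=\{j\}$, the cost is at most $s_j/2$. Otherwise there are two cases.

Call $j$ \emph{cheap} if some earlier $i$ has $D(i,j)\le2\tau_j$. Since $\tau_i\le\tau_j$, the vector $\Delta_j$ is then already known with mean square error at most $9\tau_j^2$. The cost is at most $9s_j/2$.

Otherwise call $j$ \emph{expensive}. Let $i$ be a nearest neighbour of $j$, and let $e=e(j)=\{i,j\}$. Outside $\cS_i$, the vector $\Delta_i$ equals $-\bar W_i/\sigma_i$ and is known exactly. So $\Delta_j$ is known on $\cS_j\setminus\cS_i$ with mean square error at most $\rho_j^2\le\tau_j^2$, and this block costs at most $s_j/2$. Since $\tau_j\ge s_j/w$ and $s_e\le s_j$, the block $\cS_i\cap\cS_j$ costs at most
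\[
\frac{s_e}2\log\Big(1+\frac{s_j}{\tau_j^2s_e}\Big)\le\frac{s_e}2\log\Big(1+\frac{w^2}{s_e^2}\Big)\le s_e\log\frac w{s_e}+s_j .
\]

It remains to check that the pairs $e(j)$ of the expensive neurons are disjoint. Suppose that $j'$ precedes $j$ and that $e(j')$ meets $e(j)$. Then $D(j',j)\le\rho_{j'}+\rho_j\le2\tau_j$, so $j$ is cheap. The pairs therefore form a matching, and (S2) costs at most $\Psi\log2+Cw$.
\end{proof}

\step{3}{Predicting the output from the noisy weights} Unresolved neurons may be transmitted so coarsely that many of them change sign on a typical input. We show that the network output nevertheless survives.

We first record a variance bound. Let $\xi$ be a centered Gaussian vector whose correlation matrix $R'$ satisfies $R'\preceq HI$, and let the $\zeta_j$ be independent of each other and of $\xi$. For bounded functions $G_j$,
\begin{equation}\label{eq:var}
\Var\sum_jG_j(\xi_j,\zeta_j)\le H\sum_j\Var G_j(\xi_j,\zeta_j).
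\end{equation}
Without the $\zeta_j$, this follows from the Hermite expansion, because the Schur product theorem gives $(R')^{\circ k}\preceq HI$ for every entrywise power $k\ge1$. The general case follows by conditioning on $\xi$, since $H\ge1$.

\begin{lemma}[Prediction]\label{lem:predict}
Let $h\sim N(0,\Sigma)$, and let $S=\sum_ja_j\sign(h_j-b_j)-a_0$ with arbitrary real coefficients. Suppose that each $h_j$ is observed with independent Gaussian noise of variance $1/\lambda_j^{(3)}$. Then $\sign(S)$ can be predicted with error probability at most $C/K$.
\end{lemma}
\begin{proof}
We may assume that we see the whole paths $th_j+\beta_j(t)$, $t\le\lambda_j^{(3)}$, with independent Brownian motions $\beta_j$, because their endpoints are sufficient for $h$. Let $\cG_l$ be the $\sigma$-field of the observations up to $\lambda^{(l)}$, and let $h^{(l)}=\mE[h\mid\cG_l]$. Given $\cG_l$, the vector $h$ is Gaussian with covariance $\Gamma(\lambda^{(l)})$.

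\underline{\textbf{\emph{(i)} The active neurons.}} For $j\in U$ put
\[
\xi_j=\frac{h_j-h_j^{(2)}}{\theta_j},\qquad z_j=\frac{b_j-h_j^{(2)}}{\theta_j},\qquad F_j(u)=\sign(u-z_j).
\]
Then $\xi\sim N(0,R)$ is independent of $\cG_2$. Define
\[
U'=\{j\in U:a_j\ne0,\ |b_j-h_j^{(1)}|\le K\sigma_j\},\qquad A=\{j\in U':|z_j|\le K\}.
\]
The terms of $S$ outside $A$ can be guessed from $\cG_2$. For a resolved neuron, thresholding its noisy value errs with probability at most $q_j/K$. Any other such neuron with $a_j\neq0$ has its threshold more than $K$ conditional standard deviations from $h_j^{(1)}$ or from $h_j^{(2)}$. These neurons together cause an error with probability at most $2d\,\Phi(-K)$. So, except with probability $C/K$, the variable $S$ equals
\[
S^*=c_0+\sum_{j\in A}a_jF_j(\xi_j),
\]
where $c_0$ is $\cG_2$-measurable.

\underline{\textbf{\emph{(ii)} Active neurons are weakly correlated.}} Condition on $\cG_1$, which fixes $U'$. Let $p_j=\mP(|z_j|\le1\mid\cG_1)$. If $\sum_{U'}p_j\le K^2$, set $t=0$ and $\omega_j=1$. Otherwise choose $t>0$ so that the weights $\omega_j=\min(1,a_j^2/t^2)$ satisfy $\sum_{U'}p_j\omega_j=K^2$. Let $\delta_j=\sum_{i\in A\setminus\{j\}}R_{ij}^2$. We claim that, except with conditional probability $C/K$,
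\begin{equation}\label{eq:good}
\sum_{j\in A}\omega_j\le K^4,\qquad\sum_{j\in A}\omega_j\delta_j\le K^{-6},\qquad\text{and, if }t>0,\quad\sum_{j\in U'}\omega_j\1\{|z_j|\le1\}\ge\frac{K^2}2 .
\end{equation}

The variables $\chi_j=(h_j^{(2)}-h_j^{(1)})/\sigma_j$, $j\in U$, are centered, jointly Gaussian and independent of $\cG_1$. By (\ref{eq:schedule}), their covariance is at most $KI$ and their variances lie in $[1/2,1]$. By (\ref{eq:var}), the last sum in (\ref{eq:good}) has variance at most $2K^3$. Its mean is $K^2$, so Chebyshev's inequality gives the third claim.

For $j\in U'$, the event $j\in A$ says that $\chi_j$ lies in an interval whose center has modulus at most $K$ and whose half-length is $K\theta_j/\sigma_j\le K^{-11}\rho_j$. The density of $\chi_j$ varies by a factor of at most $2$ on this interval. Hence $\mP(j\in A\mid\cG_1)\le2Kp_j$, and Markov's inequality gives the first claim.

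Now take $i\ne j$ in $U'$ and regard random variables as vectors in $L^2$. The unit vectors $(h_i-h_i^{(1)})/\sigma_i$ and $(h_j-h_j^{(1)})/\sigma_j$ span lines at an angle of at least $D(i,j)$. By (\ref{eq:schedule}), they are within $K^{-12}D(i,j)$ of $\chi_i$ and $\chi_j$, respectively. The lines of $\chi_i$ and $\chi_j$ are thus at an angle of at least $D(i,j)/2$. Given $\chi_j$, the variable $\chi_i$ therefore has standard deviation at least $D(i,j)/5\ge\rho_i/5$, and
\[
\mP(i\in A\mid\cG_1,\chi_j)\le4K^{-11}.
\]
Since $\sum_iR_{ij}^2=(R^2)_{jj}\le K$, the second sum in (\ref{eq:good}) has conditional mean at most $2K^3\cdot4K^{-11}\cdot K=8K^{-7}$. Markov's inequality gives the second claim.

From now on we condition on $\cG_2$ and assume (\ref{eq:good}). Call $j\in A$ \emph{heavy} if $|a_j|\ge t$, and \emph{light} otherwise. Heavy neurons have $\omega_j=1$, and light ones have $a_j^2=t^2\omega_j$. This split is a version of the critical index device \cite{Ser07}.

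\underline{\textbf{\emph{(iii)} Estimating $S^*$ within $t$.}} By (\ref{eq:schedule}), $K^{12}\theta_j^{-2}\le\lambda_j^{(3)}-\lambda_j^{(2)}$. The remaining observations therefore provide $\tilde\xi_j=\xi_j+K^{-6}\zeta_j'$, with independent standard normal $\zeta_j'$. We have $\mP(F_j(\tilde\xi_j)\ne F_j(\xi_j))\le K^{-6}$.

By (\ref{eq:good}), all heavy outputs are read correctly except with probability $K^{-2}$. The light error $\sum_{j\text{ light}} a_j(F_j(\xi_j)-F_j(\tilde\xi_j))$ has a $\cG_2$-measurable mean. By (\ref{eq:var}), its variance is at most $K\cdot4K^{-6}\cdot t^2K^4=4t^2/K$. After correcting for the mean, we obtain an observable $\hat S$ with $|\hat S-S^*|\le t$ except with probability $C/K$.

If $t=0$, there are no light neurons and the proof is complete. If $t>0$, it remains to show that $\mP(|S^*|\le t)\le C/K$.

\underline{\textbf{\emph{(iv)} Replacing $S^*$ by a sum of independent terms.}} Let $R_A$ be the submatrix of $R$ on $A$, and let $P=R_A^{1/2}$. Write $\xi_A=P\zeta$ with $\zeta$ standard normal. Since $(\sqrt u-1)^2\le(u-1)^2$ for $u\ge0$,
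\[
\mE(\xi_j-\zeta_j)^2=\sum_{i}(P-I)_{ij}^2\le\big((R_A-I)^2\big)_{jj}=\delta_j .
\]
The variable $(\xi_j+\zeta_j)/2$ has variance at least $1/2$ and is independent of $\xi_j-\zeta_j$. It follows that $\mP(F_j(\xi_j)\ne F_j(\zeta_j))\le\sqrt{\delta_j}$. By (\ref{eq:good}) and the Cauchy--Schwarz inequality, $\sum_A\omega_j\sqrt{\delta_j}\le1/K$. So we may replace $\xi_j$ by $\zeta_j$ in all heavy terms, except with probability $1/K$.

For a light neuron, write $F_j(u)=c_{j0}+c_{j1}u+G_j(u)$, where $G_j$ collects the orthonormal Hermite components of degrees $k\ge2$, with coefficients $c_{jk}$. Let $Z_j=G_j(\xi_j)-G_j(\zeta_j)$. Then $\mE Z_j^2\le\mE(F_j(\xi_j)-F_j(\zeta_j))^2\le4\sqrt{\delta_j}$. For $i\ne j$,
\[
|\mE Z_iZ_j|=\Big|\sum_{k\ge2}c_{ik}c_{jk}\big(R_{ij}^k-2P_{ij}^k\big)\Big|\le R_{ij}^2+2P_{ij}^2 .
\]
Using $|a_ia_j|\le(a_i^2+a_j^2)/2$, we obtain
\[
\mE\Big(\sum_{j\text{ light}}a_jZ_j\Big)^2\le t^2\sum_{j\in A}\omega_j\big(4\sqrt{\delta_j}+3\delta_j\big)\le\frac{7t^2}K .
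\]
The linear part $\sum_{j\text{ light}} a_jc_{j1}\xi_j$ needs no approximation, because it is already a linear form in $\zeta$. Hence, except with probability $C/K$, the variable $S^*$ is within $t$ of
\[
c_0'+\sum_{j\in A}H_j(\zeta_j),\qquad H_j(u)=a_jF_j(u)+\gamma_ju,
\]
for some $\cG_2$-measurable numbers $c_0'$ and $\gamma_j$.

\underline{\textbf{\emph{(v)} Anti-concentration.}} Let $|z_j|\le1$. Whatever the value of $\gamma_j$, for $0<u<1$ we have
\[
H_j(z_j+3u)-2H_j(z_j+u)+H_j(z_j-u)=-2a_j .
\]
These three values cannot all lie in one interval of length $|a_j|/2$. The set of points of $[-2,4]$ that $H_j$ maps outside any such interval therefore has Lebesgue measure at least $1/3$. Thus $Q(H_j(\zeta_j),|a_j|/2)\le1-c$.

Apply (\ref{eq:KR}) with $r=4t$ and $r_j=\frac12\min(|a_j|,t)=\frac t2\sqrt{\omega_j}$. By the last part of (\ref{eq:good}), $Q(\sum_AH_j(\zeta_j),4t)\le C/K$. Together with (iv), this gives $\mP(|S^*|\le t)\le C/K$.
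\end{proof}

\step{4}{Passing from prediction to capacity} For $f,f'\in\cF$, let $\dist(f,f')=\mP(f(x)\ne f'(x))$ with $x$ standard normal.

\begin{theorem}[Metric entropy; arbitrary receptive fields]\label{thm:entropy}
Let $0<\epsilon<1$. Every $\cN\subseteq\cF$ whose pairwise distances exceed $\epsilon$ satisfies
\[
\log_2|\cN|\le\Psi+Cw\log\frac{\log d}{\epsilon}.
\]
\end{theorem}
\begin{proof}
We may take $\cN$ finite. Let $K=C_0L/\epsilon$ with $C_0$ a large absolute constant, and let $\kappa=(dK)^{-40}$. Represent each network with unit rows $W_j$; a zero row can be absorbed into $a_0$ and replaced by a unit row with $a_j=0$. Record three things about each network.
\begin{itemize}
\item The matrix $\Sigma$ obtained by rounding the entries of $WW^T$ to multiples of $\kappa^2/(4d)$ and adding $\kappa^2I/2$. It satisfies $0\prec\Sigma-WW^T\preceq\kappa^2I$.
\item Finite thresholds $b_j'$ such that $\Phi(b_j')$ is a multiple of $\kappa$ within $\kappa$ of $\Phi(b_j)$.
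\item The Boolean function computed by the output neuron. There are at most $2^{d^2}$ of these, and we fix one representation of each.
\end{itemize}
The number of possible records is $e^{O(d^2\log(dK))}=e^{O(w\log K)}$. We may therefore assume that all members of $\cN$ have the same record.

Draw $f$ uniformly from $\cN$, and send its matrix $W$ through the channel of step 2 with precisions $K\lambda^{(3)}$. For a fresh Gaussian $x$, the receiver computes $Y_j\cdot x/(K\lambda_j^{(3)})$. Given $W$ and $x$, these numbers equal $W_j\cdot x$ plus independent Gaussian noises of variances $\|x_{\cS_j}\|_2^2/(Ks_j\lambda_j^{(3)})$.

Except with probability $\sqrt2\,de^{-K/4}\le C/K$, every one of these variances is at most $1/\lambda_j^{(3)}$. The receiver then adds noise to make them exactly $1/\lambda_j^{(3)}$, and applies the predictor of Lemma \ref{lem:predict} for the common record. Call the result $\hat f(x)$.

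To analyze it, let $h=Wx+g$, where, given $W$, the vector $g\sim N(0,\Sigma-WW^T)$ is independent of $x$ and of the noises. Then $h\sim N(0,\Sigma)$. The recorded network evaluated at $h$ agrees with $f(x)$ except with probability $2d\kappa$. Centering the noisy observations at $Wx$ instead of $h$ changes their law by at most $\kappa(d\max_j\lambda_j^{(3)})^{1/2}\le1/K$ in expected total variation. Lemma \ref{lem:predict} now gives $\mP(\hat f(x)\ne f(x))\le C/K$.

Given the channel output, at most one $f'\in\cN$ disagrees with $\hat f$ with probability at most $\epsilon/2$. By Markov's inequality, the true $f$ has this property except with probability $2C/(K\epsilon)\le1/L$. Fano's inequality and Lemma \ref{lem:cost} yield
\[
(1-1/L)\log|\cN|\le\log2+\Psi\log2+Cw\log K .
\]
Since $\Psi/L\le w$ by (\ref{eq:psimax}), the theorem follows.
\end{proof}

Networks that are close in $\dist$ may still differ on many training patterns. A chaining argument controls this effect while keeping the coefficient of $\Psi$ equal to one.

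\begin{theorem}[Memory capacity upper bound]\label{thm:upper}
Let $1/\log d\le\eta\le1/2$. W.h.p.\ no network in $\cF$ memorizes the data if
\[
m\ge(1+\eta)\Psi+Cw\log(1/\eta)\log\log d .
\]
\end{theorem}
\begin{proof}
By monotonicity we take $m$ to be the ceiling of the right side, so that $w\le m\le dw$.

\underline{\textbf{\emph{(i)} Very close networks.}} We claim that, for an absolute constant $C_1\ge2$, w.h.p.\ any two networks with $\dist\le d^{-2}$ disagree on at most $C_1w$ patterns. We use the double sample argument of \cite{VC71}. By Sauer's lemma and concavity, the number of labellings that $\cF$ induces on $dm$ points is at most
\[
2^{d^2}\prod_j\Big(\frac{edm}{s_j+1}\Big)^{s_j+1}\le2^{d^2}(ed^3)^{2w}\le d^{8w}.
\]
Suppose that some pair violates the claim, and draw $(d-1)m$ further points. With probability at least $1/2$, this pair disagrees on at most $2w$ of them. Its disagreement set then has a size $\ell\ge C_1w$, and at least half of it lies among the first $m$ points.

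Under a random permutation of the $dm$ points, a fixed set of size $\ell\ge C_1w$ has this property with probability at most $2^\ell d^{-\ell/2}\le d^{-C_1w/4}$. The claim therefore fails with probability at most $2d^{16w-C_1w/4}$, and $C_1=68$ suffices.

\underline{\textbf{\emph{(ii)} Chaining.}} Put $\beta=\log(6/\eta)$ and $\epsilon_k=e^{-\beta2^{k+2}}$. Let $J\ge1$ be the least index with $\epsilon_J\le d^{-2}$, so that $J\le C\log L$. For $0\le k\le J$, let $\cN_k$ be a maximal subset of $\cF$ with pairwise distances exceeding $\epsilon_k$. For $k\ge1$, give each member of $\cN_k$ a parent in $\cN_{k-1}$ within distance $\epsilon_{k-1}$.

Consider the roots $f\in\cN_0$ that have a descendant in $\cN_J$. Let $N_k(f)$ be the number of descendants of $f$ in $\cN_k$. Let $D_k(f)$ be the largest number of patterns on which one of these descendants differs from its parent.

On the event in (i), every labelling induced by $\cF$ is within Hamming distance $C_1w+\sum_{k=1}^JD_k(f)$ of the labelling of some root $f$. A Hamming ball of radius $r$ has at most $e^{\beta r}(1+e^{-\beta})^m$ elements. The number of induced labellings is thus at most
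\[
Z=e^{me^{-\beta}+C_1\beta w}\sum_f\prod_{k=1}^Je^{\beta D_k(f)} .
\]

Let $\alpha_k=2^{-k}$ for $k<J$ and $\alpha_J=2^{1-J}$, so that $\sum_{k=1}^J\alpha_k=1$. Bounding the maximum in $D_k(f)$ by a sum and using the binomial moment generating function, we get
\[
\mE e^{\beta D_k(f)/\alpha_k}\le N_k(f)\exp\big(m\epsilon_{k-1}e^{\beta2^k}\big)\le N_k(f)\,e^{me^{-\beta}} .
\]
Apply H\"older's inequality first to the expectation and then to the sum over $f$. This gives
\[
\mE Z\le e^{2me^{-\beta}+C_1\beta w}\sum_f\prod_kN_k(f)^{\alpha_k}\le e^{2me^{-\beta}+C_1\beta w}\prod_k|\cN_k|^{\alpha_k}.
\]
By Theorem \ref{thm:entropy}, $\sum_k\alpha_k\log_2|\cN_k|\le\Psi+Cw(\log L+\beta J)$. Hence
\[
\log_2\mE Z\le\eta m/2+\Psi+Cw\beta\log L .
\]
The labels are independent of the inputs, so the probability of memorization is at most $2^{-m}\mE Z$ plus the failure probability in (i). Since $(1+\eta)(1-\eta/2)\ge1$, the first term is at most $2^{-w}$ when the constant in the theorem is large enough.
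\end{proof}

The two bounds combine as follows.

\begin{theorem}[Memory capacity; arbitrary receptive fields]\label{thm:main}
For every architecture with $d\ge d_0$ and $w\ge d^3$:
\begin{tcolorbox}[title={Capacity of a 1-hidden layer sign perceptron network:}]
\[
\Psi-Cw\log\log d\ \le\ \Cp(\cF_{cm})\ \le\ \Cp(\cF)\ \le\ \Psi+Cw(\log\log d)^2 .
\]
\end{tcolorbox}
\noindent Suppose in addition that all fan-ins are equal, and let $\nu=\max_M\sum_{e\in M}s_e$ be the largest total overlap of a matching. Then $\Psi=\nu\log_2d+O(w)$, and
\[
c\,(\nu\log d+w\log\log d)\le\Cp(\cF)\le C\,(\nu\log d+w\log\log d).
\]
\end{theorem}
\begin{proof}
The first statement follows from Theorem \ref{thm:lower}(i) and Theorem \ref{thm:upper} with $\eta=1/L$, since $\Psi/L\le w$. If all fan-ins equal $s$, then $s_e\log_2(w/s_e)=s_e\log_2d+s_e\log_2(s/s_e)$, and the last term lies in $[0,s]$. This gives the formula for $\Psi$. The last display follows from both parts of Theorem \ref{thm:lower} and from Theorem \ref{thm:upper} with $\eta=1/2$.
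\end{proof}

We can now read off Table \ref{tab:1}. The TCM has $\Psi=0$, and its entry follows from Theorem \ref{thm:upper} with $\eta=1/2$. The FCM has $\nu=\lfloor d/2\rfloor n$. With $k$ neurons on each of $d/k$ disjoint fields of size $s$, we have $\nu=\lfloor k/2\rfloor sd/k$. Windows of length $s$ and stride $\sigma s$ have $\nu=\lfloor d/2\rfloor(1-\sigma)s$.

Under random dilution, the law of large numbers gives $s_j\sim pn$ and $s_e\sim p^2n$ as $n\to\infty$. Hence $\Psi\sim\lfloor d/2\rfloor p^2n\log_2(d/p)$, which for fixed $p$ and large $d$ is a fraction $p^2$ of the FCM value. If the neurons are instead grouped into pairs and both members of a pair get the same random field, then the same expected number of connections keeps a fraction $p$.

\section{Conclusion}

We studied the memory capacity of 1-hidden layer sign perceptron networks with arbitrary receptive fields. Its leading term is the value of a maximum weight matching problem on the hidden neurons. Matched neurons reach this value by cancelling outside thin wedges, and no choice of thresholds or output weights improves the leading term. In particular, no wiring attains asymptotically more than half of the counting bound $w\log_2 d$.

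Several questions lie outside our analysis. The constants are large, so the results do not replace the numerical bounds of \cite{Sto23a,Sto23b} at small $d$. When $\Psi=O(w\log\log d)$, we determine the order of the capacity only for equal fan-ins with trainable thresholds and output weights; for committee machines in that range we prove only an upper bound. The lower bounds do not come with an efficient training algorithm. Architectures with $w<d^3$, other activations and deeper networks also remain to be treated.

\end{document}
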